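\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\usepackage[hypertexnames=false]{hyperref}

\DeclareMathOperator{\st}{\,s.t.}
\newcommand{\sigp}[1]{\Sigma^{\text P}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\val}[1]{\operatorname{val}_{\mathrm{#1}}}

\begin{document}

\title{On the Smoothed Complexity of Robust Bilevel Optimization Under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Interval uncertainty in the follower's objective is known to make
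  bilevel optimization $\sigp 2$-hard, and the evaluation of a single
  leader's decision NP-hard. We ask how wide the intervals must be for
  this hardness to survive a random perturbation of their centers. For
  combinatorial followers, the answer is governed by the total
  width~$\kappa$ of the intervals, measured in units of the
  noise. All responses that the adversary can induce can be listed by
  solving $O(n)\,2^{O(\kappa)}$ linear programs in expectation, and
  the order of the exponent is optimal under the randomized
  exponential time hypothesis. Evaluation thus becomes hard only
  beyond $\kappa=\Theta(\log n)$. The leader's problem becomes hard
  earlier: its decision version agrees with a problem in NP with
  probability at least $1-\kappa$, but already for $\kappa<3$ it can
  be $\sigp 2$-hard for every realization of the noise. The algorithm
  also applies to interval min-max regret problems.
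\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a \emph{leader} takes a decision
and a \emph{follower} reacts by solving an optimization problem of his
own. The leader rarely knows his objective exactly. If she follows the
approach of \emph{robust optimization}, she specifies a set of
possible objectives and plans as if an \emph{adversary} selected one
of them after her move. The simplest such set consists of an estimate
and an error margin for each coefficient \emph{(interval
  uncertainty)}. Buchheim, Henke, and Hommelsheim~\cite{bhh} showed
that this innocent model leads to a $\sigp 2$-hard problem for the
leader and an NP-hard problem for the adversary, although the follower
only solves a linear program. With an explicit list of scenarios
\emph{(discrete uncertainty)}, both problems are one level easier.

In their reduction, every uncertain coefficient ranges over $[-1,1]$,
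so that all intervals are centered exactly at a tie. Estimates
obtained from data are unlikely to be aligned in this way. It is
therefore natural to perturb the centers at random, as in
\emph{smoothed analysis}~\cite{st04,bv06}, and to ask: how wide must
the intervals be, compared with the noise in their centers, before
interval uncertainty becomes harder than discrete uncertainty?

To make this precise, let $X\subseteq\{0,1\}^p$ be a set with a
polynomial-time membership test, and let
$Y(x)=\{y\in\R^n\mid Ay\le Bx+b\}$ be a non-empty polytope for each
$x\in X$. As in~\cite{bhh}, the leader's problem is
\begin{equation}\label{eq:R}\tag{R}
\begin{aligned}
  \max_{x\in X}~ \min_{c\in\U}~ & d^\top y_c\\
  \st~ & y_c \in \arg\max\{c^\top y\mid y\in Y(x)\}\;,
\end{aligned}
\end{equation}
and the adversary's problem, for a given $x\in X$, is
\begin{equation}\label{eq:A}\tag{A}
\begin{aligned}
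  \min_{c\in\U}~ & d^\top y_c\\
  \st~ & y_c \in \arg\max\{c^\top y\mid y\in Y(x)\}\;.
\end{aligned}
\end{equation}
Among his optimal solutions, the follower maximizes $d^\top y$ in the
\emph{optimistic} setting and minimizes it in the \emph{pessimistic}
setting. All results below hold in both settings. The uncertainty set is
\[
  \U=[\xi_1-\delta_1,\xi_1+\delta_1]\times\dots\times
  [\xi_m-\delta_m,\xi_m+\delta_m]\times\{\bar c\}\;,
\]
where $1\le m\le n$, all $\delta_i$ are positive, and $\bar
c\in\R^{n-m}$ collects the certain coefficients. We assume that the
follower is \emph{combinatorial}: the first $m$ entries of every
vertex of every $Y(x)$ belong to $\{0,1\}$. This covers, e.g.,
selection, assignment, spanning tree, and acyclic path problems, also
when they are given by extended formulations. The role of this
assumption is discussed in Remark~\ref{rem:binary}.

The centers $\xi_1,\dots,\xi_m$ are independent random variables. All
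other data are fixed in advance, and the algorithm sees the realized
instance. We define
\[
  \pi_i=\sup_{\theta\in\R}\Pr[\theta\le\xi_i\le\theta+\delta_i]
  \qquad\text{and}\qquad
  \kappa=2\sum_{i=1}^m\pi_i\;,
\]
and call $\kappa$ the \emph{relative width} of $\U$. If the centers
have densities bounded by $\phi$, then $\kappa$ is at most $\phi$
times the total length of the intervals. Discrete distributions are
allowed as well, and statements about running times refer to centers
of polynomial encoding length.

Our main result is an algorithm for~\eqref{eq:A} that is always
correct and solves $O(m)\,2^{O(\kappa)}$ linear programs in
expectation. It replaces $\U$ by an equivalent list of scenarios. We
complement it by a lower bound with an exponent of the same order. For
instance, if all $n$ intervals have half-width $\delta$ and their
centers are uniform in unit intervals, then the threshold for expected
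polynomial time lies at $\delta=\Theta(\log n/n)$. For~\eqref{eq:R},
we find a different threshold, at constant $\kappa$. The reason is
that the leader moves after the noise has been drawn, and can be
forced to restore the ties that the noise has removed.

Earlier results on~\eqref{eq:R} concern the worst case. Interval
uncertainty is tractable for the bilevel continuous knapsack
problem~\cite{knapsack} and for the bilevel selection problem with
disjoint item sets~\cite{selection}; for the worst-case complexity of
other robust and bilevel models, see~\cite{gw,pkgh}. The solutions
available to the adversary are known in single-level optimization as
\emph{weak} or \emph{possibly optimal}
solutions~\cite{ykp,kasperski}. We are not aware of a previous
smoothed bound on their number or on the time needed to list them.

On the probabilistic side, our arguments build on the idea of exposing
one coefficient at a time, from the isolation lemma~\cite{mvv} and the
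winner gap bound of Beier and V\"ocking~\cite{bv06}. In the example
above, the latter bound implies that the adversary is likely to have
no choice if $\delta=o(1/n^2)$. Closest to our setting is
Friedlander's smoothed analysis of stability radii over
$0/1$-polytopes~\cite{friedlander}. Stability of the optimal solution
also means that the adversary has no choice, and we claim no novelty
for the special case $|X|=1$ of Theorem~\ref{thm:stable}, which is a
statement of this kind. Our algorithm is aimed at larger intervals,
for which stability can have probability
$2^{-\Omega(\kappa)}$. Smoothed bounds on the number of Pareto
optima~\cite{rt09,br15} are exponential in the number of objectives
and do not help for an $m$-dimensional box. Chatterjee and
Ray~\cite{cr} cover the near-optimal solutions of several random
models by few small balls, whereas we need all possibly optimal
solutions exactly, for arbitrary feasible sets.

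\section{The adversary's problem}\label{sec:adversary}

Throughout this section, $x$ is fixed before the centers are drawn. We
write $[m]=\{1,\dots,m\}$ and call the first $m$ entries of a vector
its \emph{pattern}. Let $S\subseteq\{0,1\}^m$ be the set of patterns
of the vertices of $Y(x)$. For $u\in S$, let $f(u)$ be the maximum of
the certain part of the follower's objective over all points of $Y(x)$
with pattern~$u$. For $u,v\in S$, set
\[
  g(u)=f(u)+\xi^\top u\;,\qquad
  D(u,v)=\sum_{i=1}^m\delta_i\,|u_i-v_i|\;,
\]
and
\[
  \rho(u)=\max_{v\in S}\,\bigl(g(v)-g(u)-D(u,v)\bigr)\ \ge\ 0\;.
\]
Let $c^u\in\U$ be the scenario most favorable to $u$, given by
$c^u_i=\xi_i+\delta_i(2u_i-1)$ for $i\in[m]$. In this scenario, the
value of a pattern $v$ is $g(v)-D(u,v)$, up to a term not depending on
$v$. Hence $\rho(u)$ is the amount by which $u$ fails to be optimal
for $c^u$. We call $u$ a \emph{candidate} if $\rho(u)=0$. The first
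part of the next lemma is the usual characterization of possibly
optimal solutions~\cite{ykp,kasperski}.

\begin{lemma}\label{lem:scenarios}
  A pattern $u\in S$ is optimal for some $c\in\U$ if and only if it is
  a candidate. The optimal value of~\eqref{eq:A} does not change when
  $\U$ is replaced by $\{c^u\mid u\text{ is a candidate}\}$.
\end{lemma}
\begin{proof}
  A candidate $u$ is optimal for $c^u$. Conversely, let $y$ be an
  optimal vertex for $c\in\U$, with pattern $u$. As all points of
  $Y(x)$ have their patterns in $[0,1]^m$, the vertex $y$ is also
  optimal for $c^u-c$. The optimal face for $c^u$ is therefore the
  intersection of the optimal faces for $c$ and for $c^u-c$. It
  contains $y$, so $u$ is a candidate. If $y$ maximizes or minimizes
  $d$ over the optimal face for $c$, it also does so over the smaller
  face. Thus $c$ and $c^u$ give the same value to the leader.
\end{proof}

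We first count candidates. For the algorithm, we also need to count
partial patterns that can almost be extended to a candidate. Fix
$\beta\in(0,\infty]$, with the convention $e^{-\infty\cdot0}=1$. For
$W\subseteq[m]$ and $a\in\{0,1\}^W$, define
\[
  \omega_W(a)=\max\{e^{-\beta\rho(u)}\mid u\in S,\ u_W=a\}
  \qquad\text{and}\qquad
  Z_W=\sum_{a\in\{0,1\}^W}\omega_W(a)\;,
\]
where an empty maximum is zero. Let $\lambda_i$ be the supremum, over
$\theta\in\R$, of the two expectations
\[
  \E\bigl[e^{-\beta|\xi_i-\theta|}\,\mathbf 1_{\xi_i\ge\theta}\bigr]
  \qquad\text{and}\qquad
  \E\bigl[e^{-\beta|\xi_i-\theta|}\,\mathbf 1_{\xi_i\le\theta}\bigr]\;.
\]
Cutting a half-line into intervals of length $\delta_i$ shows that
\begin{equation}\label{eq:lambda}
  \lambda_i\le\frac{\pi_i}{1-e^{-\beta\delta_i}}\;.
\end{equation}

\begin{lemma}\label{lem:moments}
  For every $W\subseteq[m]$ and every integer $q\ge1$,
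  \[
    \E\bigl[Z_W^q\bigr]\ \le\
    \prod_{i=1}^m(1+q2^q\pi_i)\,\prod_{i\in W}(1+q2^q\lambda_i)\;.
  \]
\end{lemma}
\begin{proof}
  For $S'\subseteq S$ and $K,V\subseteq[m]$, define $Z(S',K,V)$ like
  $Z_V$, but with $S$ replaced by $S'$, also in the definition of
  $\rho$, and with the sum defining $D$ restricted to $i\in K$. Put
  \[
    M(K,V)=\max_{S'\subseteq S}\ \E\bigl[Z(S',K,V)^q\bigr]\;.
  \]
  Then $M(\emptyset,\emptyset)=1$, and we have to bound
  $M([m],W)$. Starting from $K=V=\emptyset$, we add the elements of
  $W$ to $V$ one by one. In a second phase, we add the elements of
  $[m]$ to $K$ one by one.

  Consider a step that starts from $(K,V)$ and adds the index $i$. Fix
  $S'$, and let $Z$ and $Z'$ be the values before and after the
  step. For $\sigma\in\{0,1\}$, let $S_\sigma=\{u\in S'\mid
  u_i=\sigma\}$ and $Z_\sigma=Z(S_\sigma,K,V)$, and let $H_\sigma(a)$
  be the summand of $Z_\sigma$ belonging to $a\in\{0,1\}^V$. These
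  quantities do not depend on $\xi_i$, since $u_i$ is constant on
  $S_\sigma$. Fix all centers except $\xi_i$. We claim that
  \begin{equation}\label{eq:step}
    Z\le Z'\le Z_0+Z_1
    \qquad\text{and}\qquad
    \E_{\xi_i}[Z'-Z]\le\varepsilon\,(Z_0+Z_1)\;,
  \end{equation}
  with $\varepsilon=\lambda_i$ in the first phase and
  $\varepsilon=\pi_i$ in the second.

  Let $h_\sigma(a,\xi_i)$ be the maximum of $e^{-\beta\rho(u)}$ over
  all $u\in S_\sigma$ with $u_V=a$, where $\rho$ refers to $S'$ and
  $K$. Removing competitors cannot increase $\rho$, so $0\le
  h_\sigma(a,\cdot)\le H_\sigma(a)$. Moreover, $h_0(a,\cdot)$ is
  non-increasing, $h_1(a,\cdot)$ is non-decreasing, and
  \[
    Z=\sum_a\max\{h_0(a,\xi_i),\,h_1(a,\xi_i)\}\;.
  \]

  In the first phase, $Z'=\sum_a(h_0(a,\xi_i)+h_1(a,\xi_i))$, which
  gives the first part of~\eqref{eq:step}. If $S_0$ or $S_1$ is empty,
  then $Z'=Z$. Otherwise, $\max_{S_1}g-\max_{S_0}g=\xi_i-\theta$ for
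  some $\theta$ not depending on $\xi_i$. Since $K=\emptyset$, we have
  $h_0(a,\xi_i)=e^{-\beta(\xi_i-\theta)}H_0(a)$ whenever
  $\xi_i\ge\theta$, and hence $Z'-Z\le
  e^{-\beta(\xi_i-\theta)}Z_0$. In the same way, $Z'-Z\le
  e^{-\beta(\theta-\xi_i)}Z_1$ whenever $\xi_i\le\theta$. Taking
  expectations proves~\eqref{eq:step}.

  In the second phase, adding $i$ to $K$ has the same effect on
  $\rho(u)$ as increasing $\xi_i$ by $\delta_i$ if $u_i=1$, and as
  decreasing it by $\delta_i$ if $u_i=0$. Therefore
  \[
    Z'=\sum_a\max\{h_0(a,\xi_i-\delta_i),\,h_1(a,\xi_i+\delta_i)\}\;.
  \]
  This gives the first part of~\eqref{eq:step}, as well as
  \[
    Z'-Z\le\sum_a\bigl(h_0(a,\xi_i-\delta_i)-h_0(a,\xi_i)\bigr)
    +\sum_a\bigl(h_1(a,\xi_i+\delta_i)-h_1(a,\xi_i)\bigr)\;.
  \]
  By monotonicity, for each level $s$, the values $\xi_i$ with
  $h_1(a,\xi_i)\le s<h_1(a,\xi_i+\delta_i)$ lie in an interval of
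  length $\delta_i$. Integrating over $s\in[0,H_1(a)]$ shows that the
  term for $a$ in the second sum has expectation at most
  $\pi_iH_1(a)$. The first sum is symmetric, so~\eqref{eq:step} holds
  again.

  In both phases, $(Z')^q-Z^q\le q(Z_0+Z_1)^{q-1}(Z'-Z)$.
  Using~\eqref{eq:step} and $(Z_0+Z_1)^q\le2^{q-1}(Z_0^q+Z_1^q)$, we
  obtain
  \[
    \E[(Z')^q]\le\E[Z^q]+q\varepsilon\,\E[(Z_0+Z_1)^q]
    \le(1+q2^q\varepsilon)\,M(K,V)\;.
  \]
  Each step thus multiplies $M$ by at most $1+q2^q\varepsilon$.
\end{proof}

For $\beta=\infty$, the number $Z_{[m]}$ counts the candidates, and
$\lambda_i\le\pi_i$ is the largest probability of a single value of
$\xi_i$. Choosing $q=1$ gives

\begin{corollary}\label{cor:count}
  The expected number of candidates is at most $e^{2\kappa}$. If the
  centers have no atoms, it is at most $\prod_{i=1}^m(1+2\pi_i)\le
  e^\kappa$.
\end{corollary}

The product bound is attained for $Y(x)=[0,1]^m$, centers uniform in
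$[-1,1]$, and $\delta_i\le1$: the adversary then controls $y_i$ with
probability $\delta_i=2\pi_i$, independently for each~$i$.

Corollary~\ref{cor:count} does not yet tell us how to find the
candidates. We will use branching with the following test. Given
$T\subseteq[m]$ and $a\in\{0,1\}^T$, let $S_a=\{u\in S\mid
u_T=a\}$. If $S_a$ is empty, then $a$ fails the test. Otherwise
compute, with a fixed rule for breaking ties,
\[
  z\in\arg\max_{v\in S_a}\ g(v)
  \qquad\text{and}\qquad
  w\in\arg\max_{v\in S_a}\ \bigl(g(v)+D(z,v)\bigr)\;,
\]
and say that $a$ \emph{passes} if
\begin{equation}\label{eq:test}
  \rho(z)\ \le\ g(w)-g(z)+D(z,w)\;.
\end{equation}
The equations $y_T=a$ define a face of $Y(x)$, and $D(z,\cdot)$ is
affine on binary vectors. Hence $z$, $w$, and $\rho(z)$ are obtained
from optimal vertices of three linear programs.

\begin{lemma}\label{lem:test}
  If $S_a$ contains a candidate, then $a$ passes. For $T=[m]$, the
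  converse holds as well. Whenever $a$ passes, we have
  $\rho(z)+\rho(w)\le3D(z,w)$.
\end{lemma}
\begin{proof}
  The triangle inequality for $D$ yields
  \begin{equation}\label{eq:triangle}
    \rho(v)\le\rho(u)+g(u)-g(v)+D(u,v)\qquad\text{for all }u,v\in S\;.
  \end{equation}
  If $u\in S_a$ is a candidate, then~\eqref{eq:triangle} with $v=z$
  and the choice of $w$ imply~\eqref{eq:test}. For $T=[m]$, we have
  $z=w=a$, and~\eqref{eq:test} states that $\rho(a)=0$. Finally, let
  $a$ pass. Since $g(w)\le g(z)$, we get $\rho(z)\le D(z,w)$, and
  inserting~\eqref{eq:test} into~\eqref{eq:triangle} for $(u,v)=(z,w)$
  gives $\rho(w)\le2D(z,w)$.
\end{proof}

Thus a partial pattern whose extensions are all far from being
candidates can pass only if it has two extensions that are far
apart. If $T$ is chosen at random, two such patterns are unlikely to
agree on $T$. As $z$ and $w$ themselves depend on $T$, we exploit this
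by a variant of the double sampling argument of Vapnik and
Chervonenkis~\cite{vc}.

\begin{theorem}\label{thm:algorithm}
  There is a randomized algorithm that always lists all candidates and
  solves~\eqref{eq:A}, and that solves $O(m\,e^{28\kappa})$ linear
  programs in expectation. In particular, \eqref{eq:A} can be solved
  in expected polynomial time if $\kappa=O(\log n)$.
\end{theorem}
\begin{proof}
  Start with $T=\emptyset$ and a list containing the empty partial
  pattern. As long as $T\ne[m]$, draw an index $i\notin T$ with
  probability proportional to $\delta_i$, add it to $T$, and replace
  each member of the list by those of its two extensions that pass the
  test. By Lemma~\ref{lem:test}, the final list consists of the
  candidates. By Lemma~\ref{lem:scenarios}, two further linear
  programs per candidate solve~\eqref{eq:A}.

  Let $N_i$ be the number of all $a\in\{0,1\}^T$ that pass, where $T$
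  is the set obtained when $i$ is added. The number of linear programs
  is $O(1+\sum_iN_i)$, so it suffices to prove
  $\E[N_i]\le4e^{28\kappa}$.

  The order of the indices has the same distribution as the order of
  independent exponential clocks with rates
  $\delta_1,\dots,\delta_m$. Condition on the time $\tau>0$ at which
  clock $i$ rings. Then $T$ can be generated as follows: independently
  give each $j\ne i$ a Poisson number of \emph{red} marks with mean
  $\tau\delta_j$, and let $T$ consist of $i$ and all indices with a
  red mark. For the analysis, also give each $j\ne i$ an independent
  Poisson number of \emph{blue} marks with the same mean. Let
  $W\supseteq T$ consist of $i$ and all marked indices. For
  $\alpha,\alpha'\in\{0,1\}^W$, let $\nu(\alpha,\alpha')$ be the total
  number of marks on the indices where $\alpha$ and $\alpha'$
  differ. We use $\omega_W$ and $Z_W$ with $\beta=\tau/3$.

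  First condition on $\xi$ and the red marks. This determines which
  $a$ pass, together with their pairs $(z,w)$. Since $z$ and $w$ agree
  on $T$, all marks counted by $\nu(z_W,w_W)$ are blue. This number is
  therefore Poisson with mean $\tau D(z,w)$, so that
  $\E_{\text{blue}}[2^{\nu(z_W,w_W)}]=e^{\tau D(z,w)}$. By
  Lemma~\ref{lem:test}, for every outcome of the blue marks,
  \[
    e^{-\tau D(z,w)}\le e^{-\beta\rho(z)}\,e^{-\beta\rho(w)}
    \le\omega_W(z_W)\,\omega_W(w_W)\;.
  \]
  Every $a$ that passes thus satisfies
  \[
    1\le\E_{\text{blue}}\bigl[2^{\nu(z_W,w_W)}\,
    \omega_W(z_W)\,\omega_W(w_W)\bigr]\;.
  \]
  Different $a$ give different pairs $(z_W,w_W)$, because
  $a=z_T$. Summing over $a$ and taking expectations yields
  \begin{equation}\label{eq:double}
    \E[N_i\mid\tau]\ \le\
    \E\Bigl[\,\sum_{\alpha,\alpha'\in\{0,1\}^W}
    \mathbf 1_{\alpha_T=\alpha'_T}\;2^{\nu(\alpha,\alpha')}\,
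    \omega_W(\alpha)\,\omega_W(\alpha')\Bigr]\;.
  \end{equation}

  Now condition instead on $\xi$ and on the total number of marks of
  each index. This determines $W$, $\nu$, and $\omega_W$, while the
  colors of the marks are independent and uniform. The event
  $\alpha_T=\alpha'_T$ requires $\nu(\alpha,\alpha')$ specified marks
  to be blue, so its probability is at most
  $2^{-\nu(\alpha,\alpha')}$. Hence the right hand side
  of~\eqref{eq:double} is at most
  $\E[Z_W^2]\le4\,\E[Z_{W\setminus\{i\}}^2]$.

  The set $W$ is independent of $\xi$ and contains each $j\ne i$
  independently, with probability
  $1-e^{-6\beta\delta_j}\le6(1-e^{-\beta\delta_j})$. Lemma~\ref{lem:moments}
  for $q=2$ and~\eqref{eq:lambda} now give
  \[
    \E[N_i\mid\tau]\le4\prod_{j=1}^m(1+8\pi_j)\prod_{j\ne i}(1+48\pi_j)
    \le4e^{28\kappa}\;.
  \]
  As this holds for every $\tau$, the proof is complete.
\end{proof}

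The algorithm needs no information about the distribution of the
centers. Moreover, the list does not depend on $d$, so the leader's
objective may even be chosen after the noise.

\begin{remark}\label{rem:regret}
  The algorithm accesses $S$ only by linear optimization with some
  variables fixed. It therefore also solves the interval \emph{min-max
    regret} problem
  \[
    \min_{u\in S}\ \max_{c\in\U}\ \max_{v\in S}\ c^\top(v-u)\;,
  \]
  where $m=n$ and $S\subseteq\{0,1\}^n$ is arbitrary, with
  $O(n\,e^{28\kappa})$ such calls in expectation. Indeed, if
  $\rho(u)>0$, then the pattern $v$ attaining $\rho(u)$ is strictly
  better than $u$ in every scenario. So all optimal solutions are
  candidates, as is well known~\cite{ykp,kasperski}, and the regret
  $\max_v(g(v)-g(u)+D(u,v))$ of a candidate costs one more call. For
  $\kappa=O(\log n)$, this gives exact algorithms with expected
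  polynomial running time for the min-max regret spanning tree and
  assignment problems, which are NP-hard in the worst case~\cite{abv}.
\end{remark}

\begin{remark}\label{rem:binary}
  Corollary~\ref{cor:count} fails for general linear programs. Let
  $Y(x)$ be the product of $m$ copies of the polygon with vertices
  $(k,-k^2/(2L))$ for $k=0,\dots,L$. In each copy, give the second
  coordinate the certain coefficient $1$, and the first one a center
  uniform in $[0,1]$ and half-width $1/L$. The optimal vertex changes
  at $1/(2L),3/(2L),\dots,(2L-1)/(2L)$. Hence the adversary can always
  induce at least $2^m$ responses, although $\kappa=2m/L$.
\end{remark}

We next show that the exponent in Theorem~\ref{thm:algorithm} has the
right order. Both of our reductions use the following polytope. Let
$\C$ be a set of clauses over the variables $1,\dots,r$, and let
$\C^+$ be obtained by adding new clauses $C_j=\{j,\neg j\}$ for
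$j\in[r]$. With a coordinate $s_\ell$ for each literal and $t_C$ for
each clause, define
\[
  Q=\bigl\{(s,t)\in[0,1]^{2r}\times[0,1]^{\C^+}\bigm|
  s_\ell\le t_C\text{ for all }\ell\in C\in\C^+\bigr\}
\]
and
\[
  \Phi(s,t)=\sum_{j=1}^r(1+s_j+s_{\neg j}-2t_{C_j})
  +\sum_{C\in\C}(1-t_C)\;.
\]
The constraints of $Q$ are totally unimodular, so its vertices are
binary. Call a vertex \emph{tight} if $t$ is minimal for the given
$s$. At a tight vertex, $\Phi$ counts the variables $j$ with
$s_j=s_{\neg j}$ and the clauses in $\C$ without a selected
literal. It is thus zero if $s$ encodes a satisfying assignment, and
at least one otherwise.

The \emph{randomized exponential time hypothesis} states that, for
some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT with
$r$ variables in time $O(2^{\varepsilon r})$. By the sparsification
lemma~\cite{ipz} and the usual splitting of variables into copies, it
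implies the same statement for formulas with at most three literals
per clause and at most three occurrences of each variable.

\begin{theorem}\label{thm:eth}
  Let $h\colon\N\to\N$ be computable in polynomial time, with $h(n)\le
  n$, $h(n+1)\le h(n)+1$, and $h(n)/\log n\to\infty$. Consider the
  instances of~\eqref{eq:A} in which $m=n$, all half-widths equal
  $h(n)/n$, and each center is uniform on $2^n$ consecutive points of
  a grid with step $2^{-n}$. They satisfy $\kappa\le2h(n)+1$. Under
  the randomized exponential time hypothesis, no algorithm solves them
  in expected time $2^{o(h(n))}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
  The bound on $\kappa$ follows from $\pi_i\le h(n)/n+2^{-n}$. Suppose
  that such an algorithm exists, and consider a formula as above. Its
  polytope $Q$ has $N\le6r$ coordinates, and each literal belongs to
  at most four clauses of $\C^+$. Fix a positive integer $K$ and let
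  $n$ be minimal with $h(n)\ge20KN$. Then $h(n)=20KN$ and $N\le
  n\le2^{o(N)}$. Put $\delta=h(n)/n$ and $\eta=\delta/10$.

  Divide the $n$ follower's variables into $N$ groups of size at least
  $n/(2N)$, one for each coordinate of $Q$. The feasible set consists
  of all $y\ge0$ whose vector of group sums lies in $Q$. Its vertices
  are binary: each has at most one positive entry per group and thus
  lies in a face that is a copy of $Q$. The leader's objective is
  $\Phi$, applied to the group sums; its constant term is
  immaterial. Each center is uniform on $\{\mu-k2^{-n}\mid0\le
  k<2^n\}$, where $\mu=0$ in the groups of literals and
  $\mu=-\delta-\eta$ in the groups of clauses.

  The follower effectively optimizes over $Q$, each coordinate having
  the largest coefficient of its group. The coefficients of the
  clauses are always negative, so every optimal vertex is tight. If
  the formula is unsatisfiable, the value of~\eqref{eq:A} is therefore
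  at least one.

  Let $G$ be the event that every group contains a center of value at
  least $\mu-\eta$. A group fails with probability at most
  $(1-\eta)^{n/(2N)}\le e^{-K}$, so $\Pr[G]\ge(1-e^{-K})^N$. Suppose
  that $G$ holds and that there is a satisfying assignment. The
  adversary can then make the effective coefficients at least
  $\delta-\eta=9\eta$ for true literals, at most $-\delta$ for false
  literals, and at least $-2\eta$ for clauses. Dropping a false
  literal is strictly profitable for the follower, and so is adding a
  true literal together with its at most four clauses. Hence he
  selects exactly the true literals, and the value of~\eqref{eq:A} is
  zero.

  We can sample the centers conditioned on $G$ by rejection,
  separately for each group. Running the algorithm on the sample
  decides the formula without error in expected time
  $2^{o(N)}(1-e^{-K})^{-N}$. For every $\varepsilon>0$, this is
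  $O(2^{\varepsilon r})$ if $K$ is large enough. Stopping after a
  constant multiple of this time gives a bounded-error algorithm,
  contrary to the hypothesis.
\end{proof}

\section{The leader's problem}

Under discrete uncertainty, the tractability of~\eqref{eq:A} places
the decision version of~\eqref{eq:R} in NP~\cite{bhh}. This argument
cannot be applied to Theorem~\ref{thm:algorithm}, because a good
leader's decision depends on the centers. For small $\kappa$, the
conclusion nevertheless remains true with high probability, whatever
the size of $X$.

Call $x\in X$ \emph{stable} if $Y(x)$ has a pattern $u$ with
$g(u)-g(v)>D(u,v)$ for all its other patterns $v$. This means that $u$
is the only optimal pattern in every scenario, so that the follower's
optimal face does not depend on the adversary. Stability can be
checked in polynomial time: compute a maximizer $u$ of $g$ and then,
for each $i\in[m]$, maximize $g(v)+D(u,v)$ subject to $v_i\ne
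u_i$. Let $\val R$ be the optimal value of~\eqref{eq:R}, let $\val S$
be its optimal value over stable decisions ($-\infty$ if there are
none), and let $\val P$ be the optimal value of the certain problem
with $c=(\xi,\bar c)$. Then
\[
  \val S\le\val R\le\val P\;,
\]
and deciding whether $\val S$ or $\val P$ reaches a given target
belongs to NP.

\begin{theorem}\label{thm:stable}
  For every target $\Gamma\in\R$ fixed before the centers are drawn,
  \[
    \Pr[\,\val S<\Gamma\le\val P\,]\le\kappa\;.
  \]
  Consequently, whether $\val R\ge\Gamma$ can be decided by two calls
  to an NP oracle, in such a way that the answer is never wrong and is
  withheld with probability at most $\kappa$.
\end{theorem}
\begin{proof}
  We write $S_x$ and $g_x$ for the objects of
  Section~\ref{sec:adversary}. For $u\in S_x$, consider the points of
  $Y(x)$ with pattern $u$ that maximize the certain part of the
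  follower's objective. Let $F(x,u)$ be the maximum of $d^\top y$ over
  these points in the optimistic setting, and the minimum in the
  pessimistic setting. It does not depend on $\xi$. Put
  $D_k(u,v)=\sum_{i\le k}\delta_i|u_i-v_i|$. For $k=0,\dots,m$, let
  $E_k$ be the event that some pair $(x,u)$ with $F(x,u)\ge\Gamma$
  satisfies
  \begin{equation}\label{eq:hybrid}
    g_x(u)-g_x(v)\ge D_k(u,v)\qquad\text{for all }v\in S_x\;,
  \end{equation}
  with strict inequality whenever $D_k(u,v)>0$. Then $\val
  P\ge\Gamma$ implies $E_0$, and $E_m$ implies $\val S\ge\Gamma$. It
  suffices to show $\Pr[E_{k-1}\setminus E_k]\le2\pi_k$.

  Fix all centers except $\xi_k$. The conditions~\eqref{eq:hybrid}
  with $v_k=u_k$ are the same in $E_{k-1}$ and $E_k$ and do not
  involve $\xi_k$. Consider only those pairs with $F(x,u)\ge\Gamma$
  that satisfy them. For such a pair with $u_k=1$, we can write
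  \[
    \min_{v\in S_x,\ v_k=0}\bigl(g_x(u)-g_x(v)-D_{k-1}(u,v)\bigr)
    =\xi_k-\theta(x,u)
  \]
  with $\theta(x,u)\in\R\cup\{-\infty\}$ not depending on $\xi_k$. The
  pair witnesses $E_{k-1}$ only if $\xi_k\ge\theta(x,u)$, and it
  witnesses $E_k$ if $\xi_k>\theta(x,u)+\delta_k$. Let $\theta$ be the
  smallest of these thresholds. If a pair with $u_k=1$ witnesses
  $E_{k-1}$ but $E_k$ fails, then
  $\theta\le\xi_k\le\theta+\delta_k$, which has probability at most
  $\pi_k$. The pairs with $u_k=0$ contribute at most $\pi_k$ by
  symmetry.

  For the last statement, ask whether $\val S\ge\Gamma$ and whether
  $\val P\ge\Gamma$, and answer if the two replies agree.
\end{proof}

Integrating over $\Gamma$ also bounds the price of robustness: if
$d^\top y$ ranges over an interval of length $\Delta$ on
$\bigcup_xY(x)$, then $\E[\val P-\val R]\le\kappa\Delta$.

In view of Theorem~\ref{thm:algorithm}, one might expect
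$\sigp 2$-hardness to require a relative width larger than $\log
n$. In fact, a constant suffices. We reduce from the following
$\sigp 2$-complete problem~\cite{stockmeyer}.

\medskip

(QSAT) Given a formula $\psi(a,e)$ in conjunctive normal form, decide
whether there is a binary vector $a$ such that no $e\in\{0,1\}^r$
satisfies $\psi(a,e)$.

\begin{theorem}\label{thm:sigma}
  From an instance of QSAT, one can compute in polynomial time a box
  $\Xi\subseteq\R^m$ and all data of~\eqref{eq:R} except the centers,
  with $X=\{0,1\}^p$ and every $Y(x)$ a $0/1$-polytope, such that
  \begin{itemize}
  \item[(a)] $\kappa<3$ if $\xi$ is uniform on $\Xi$, or on a
    sufficiently fine grid in $\Xi$;
  \item[(b)] for every $\xi\in\Xi$, we have $\val R\ge1$ for a
    yes-instance and $\val R\le0$ for a no-instance.
  \end{itemize}
\end{theorem}
\begin{proof}
  Two wide intervals will allow the adversary to send the follower
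  into one of three branches. Two of the branches check that the
  leader has cancelled the noise in many narrow intervals, and the
  third one evaluates the formula.

  Let $L$ be minimal with $2^L\ge100r$ and put $\delta=2^{-L}$. The
  index $\ell$ runs over the $2r$ literals of the variables $e$. Let
  $\C$ be the set of clauses of $\psi$, and obtain $\C^+$ by adding
  the clauses $C_j$ for these $r$ variables. The leader chooses $a$
  and further bits $x_{\ell k}$ for $k\in[L+2]$, which encode offsets
  $\theta_\ell=\sum_k2^{-k}x_{\ell k}$. The follower's constraints are
  \begin{gather*}
    z_0+z_1+z_2=1,\qquad z\ge0,\\
    0\le t_C\le z_0\quad(C\in\C^+),\qquad
    0\le s_\ell\le t_C\quad(\ell\in C\in\C^+),\\
    0\le s^+_\ell\le z_1,\qquad 0\le s^-_\ell\le z_2,\qquad
    y_\ell=s_\ell+s^+_\ell+s^-_\ell,\\
    0\le v_{\ell k}\le x_{\ell k},\qquad
    y_\ell+x_{\ell k}-1\le v_{\ell k}\le y_\ell\;.
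  \end{gather*}
  In addition, we require $t_C\ge z_0+a_j-1$ if $C$ contains $a_j$,
  and $t_C\ge z_0-a_j$ if $C$ contains $\neg a_j$.

  For a binary leader's decision, each of these additional constraints
  is redundant or states $t_C=z_0$, and we have $v_{\ell k}=x_{\ell
    k}y_\ell$. The remaining constraints are homogeneous within each
  branch. Hence $Y(x)$ is the convex hull of its three faces $z_0=1$,
  $z_1=1$, and $z_2=1$. The first is a copy of the face of $Q$ on
  which $t_C=1$ for all clauses satisfied by $a$, and the other two
  are cubes. All vertices of $Y(x)$ are therefore binary.

  With $\varepsilon=\delta/(4|\C^+|)$, the follower maximizes
  \[
    c_{z_1}z_1+c_{z_2}z_2
    +\sum_\ell\Bigl(c_\ell y_\ell-\sum_k2^{-k}v_{\ell k}
    +\tfrac32\delta\,(s^+_\ell-s^-_\ell)\Bigr)
    -\varepsilon\sum_{C\in\C^+}t_C\;.
  \]
  Thus $y_\ell$ has the effective coefficient
  $c_\ell-\theta_\ell$. Only $c_{z_1}$, $c_{z_2}$, and the $c_\ell$
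  are uncertain. With $M=11r$, the first two have half-width $4M$ and
  centers in $[-3M,3M]$, while each $c_\ell$ has half-width $\delta$
  and its center $\xi_\ell$ in $[0,1]$. This defines $\Xi$. For the
  uniform distribution,
  \[
    \kappa=2\bigl(\tfrac23+\tfrac23+2r\delta\bigr)
    \le\tfrac83+\tfrac1{25}<3\;,
  \]
  and the strict inequality persists on a grid of step at most
  $\delta$. This proves~(a).

  Apart from its first two terms, the follower's objective has
  absolute value at most $5r$ on $Y(x)$. The adversary can make each
  of $c_{z_1}$ and $c_{z_2}$ at least $M$ or at most $-M$, as he
  likes. Since $M>10r$, he can enforce any of the three branches, for
  every $x$ and every choice of the $c_\ell$.

  The leader's objective is
  \[
    \hat\Phi(s,t)+\Bigl(z_1-\sum_\ell(z_1-s^+_\ell)\Bigr)
    +\Bigl(z_2-\sum_\ell s^-_\ell\Bigr)\;,
  \]
  where $\hat\Phi$ arises from $\Phi$ by replacing each constant $1$
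  by $z_0$. At a vertex, only the term of its own branch can be
  nonzero. In both settings, the follower's response can be taken to
  be an optimal vertex.

  Consider a yes-instance and any $\xi\in\Xi$. The leader chooses $a$
  such that $\psi(a,\cdot)$ is unsatisfiable, and offsets with
  $|\xi_\ell-\theta_\ell|\le\delta/4$. In every scenario, we then have
  $|c_\ell-\theta_\ell|\le\frac54\delta<\frac32\delta$. An optimal
  vertex with $z_1=1$ thus has $s^+_\ell=1$ for all $\ell$, and one
  with $z_2=1$ has $s^-_\ell=0$ for all $\ell$. Both give the value
  $1$. At an optimal vertex with $z_0=1$, the vector $t$ is minimal
  for the given $s$ and $a$, because $\varepsilon>0$. Then
  $\Phi(s,t)\ge1$, since $\psi(a,\cdot)$ is unsatisfiable. Hence $\val
  R\ge1$.

  Now consider a no-instance, any $\xi\in\Xi$, and any leader's
  decision. If $\xi_\ell-\theta_\ell<-\delta/2$ for some $\ell$, the
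  adversary enforces $z_1=1$ and sets $c_\ell=\xi_\ell-\delta$. The
  follower then chooses $s^+_\ell=0$, and the leader receives at most
  $0$. If $\xi_\ell-\theta_\ell>\delta/2$ for some $\ell$, he enforces
  $z_2=1$ and sets $c_\ell=\xi_\ell+\delta$, which leads to
  $s^-_\ell=1$ and again to at most $0$. In the remaining case, he
  enforces $z_0=1$ and takes an assignment $e$ satisfying
  $\psi(a,e)$. He can achieve $c_\ell-\theta_\ell\ge\delta/2$ for its
  true literals and $c_\ell-\theta_\ell\le-\delta/2$ for its false
  literals. All variables $t_C$ together cost at most $\delta/4$, so
  the follower selects exactly the true literals, and
  $\Phi(s,t)=0$. Hence $\val R\le0$.
\end{proof}

On these instances, every leader's decision fixed in advance can be
evaluated with $O(m)$ linear programs in expectation, by
Theorem~\ref{thm:algorithm}. Still, no realization of the noise
makes~\eqref{eq:R} easier than QSAT.

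\begin{remark}
  For $0<\gamma\le1$, we may choose $L$ with $2^L\ge100r/\gamma$ and
  draw the two wide centers from $[-3M/\gamma,3M/\gamma]$. Then
  $\kappa<3\gamma$, and $\xi\in\Xi$ with probability $\gamma^2$. So
  for small $\kappa$, a fraction $\Omega(\kappa^2)$ of the
  realizations can still encode QSAT, to be compared with the
  exceptional probability $\kappa$ in Theorem~\ref{thm:stable}.
\end{remark}

\section{Conclusion}

For combinatorial followers, the additional difficulty of interval
uncertainty over discrete uncertainty appears in two stages as the
intervals grow relative to the noise. For small $\kappa$, the robust
decision problem most likely has the same answer as the certain
one. At constant $\kappa$, the leader's problem regains its full
$\sigp 2$-hardness. The adversary's problem, however, reduces to
discrete uncertainty in expected polynomial time up to $\kappa=O(\log
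n)$, and under the randomized exponential time hypothesis not
beyond. In the worst case, \eqref{eq:R} is at most one level
above~\eqref{eq:A}. Between the two thresholds, the smoothed problems
are two levels apart.

We have not optimized the constant in the exponent of
Theorem~\ref{thm:algorithm}, and we do not know whether the
candidates can be listed in expected time $e^\kappa$ times a
polynomial. Moreover, Theorem~\ref{thm:sigma} uses certain
coefficients and intervals of two different widths. It remains open
whether constant $\kappa$ suffices for $\sigp 2$-hardness when all
coefficients have the same width and the same amount of noise, as they
do in Theorem~\ref{thm:eth}.

\end{document}
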